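\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\err}{err}

\title{A Simpler PTAS for Job Scheduling under Base and Additional Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ jobs with processing times $p_j$ and $m$ machines with prepaid times $c_i$, the task is to find an assignment $\sigma$ minimizing $\sum_i \max\{c_i, \sum_{j\in\sigma^{-1}(i)} p_j\}$.
For $0<\epsilon\le 1/2$, Hsieh, Kao, Liu, and Wang obtained a $(1+5\epsilon)$-approximation in time $m\cdot n^{O(\frac1\epsilon\log_{1+\epsilon}\frac1\epsilon)}$.
We give a short, self-contained proof of this result, with the slightly better ratio $1+4\epsilon$ and time $m\cdot n^{O(1/\epsilon^2)}$.
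The proof rests on one observation: when the jobs are scheduled in blocks, from large to small and each block optimally, the errors caused by the cuts between blocks do not add up.
\end{abstract}

\section{Introduction}

A customer who rents several machines often pays for a fixed period on each, whether or not it is used, and pays for any overtime on top of that.
If machine $i\in M$ is prepaid for time $c_i$ and job $j\in J$ takes time $p_j$, then the bill for an assignment $\sigma\colon J\to M$ is
\[
\sum_{i\in M}\max\Big\{c_i,\ \sum_{j\in\sigma^{-1}(i)}p_j\Big\}.
\]
Hsieh, Kao, Liu, and Wang~\cite{HKLW} call the minimization of this quantity the Base and Additional Fee (BAF) job scheduling problem.
Their main theorem~\cite[Theorem~6]{HKLW} is a polynomial-time approximation scheme (PTAS): for $n$ jobs, $m$ machines, and $0<\epsilon\le1/2$, it achieves ratio $1+5\epsilon$ in time $m\cdot n^{O(\frac1\epsilon\log_{1+\epsilon}\frac1\epsilon)}$.
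This paper gives a simpler proof of that theorem.

\paragraph*{Non-Preemptive Mixed-Criticality Scheduling}
As observed in~\cite{HKLW}, BAF scheduling corresponds to mixed-criticality match-up scheduling with two levels, which Hanz\'alek et al.~\cite{HTS} proved strongly NP-hard.
In~\cite{HKLW}, the PTAS also serves as a subroutine for systems with more levels.

\paragraph*{Further Related Works}
The BAF problem is also known as \emph{extensible bin packing with unequal bin sizes}.
Dell'Olmo and Speranza~\cite{DS} analyzed greedy rules for it when every item is smaller than every bin.
Equal bins are covered by the approximation scheme of Alon et al.~\cite{AAWY}.
For unequal bins, a PTAS follows from the graph-based vector assignment framework of Epstein and Tassa~\cite{ET}, as noted by Levin~\cite{Levin}.
Levin gave an efficient PTAS for a more general problem by combining the shifting technique, $n$-fold integer programming, and a shortest-path computation that links the subproblems.
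The exponent of $n$ in his running time does not depend on $\epsilon$, and we do not match that bound.

\paragraph*{Our Results and Discussion}
For every instance and every $0<\epsilon\le1/2$, we show that
\begin{enumerate}
\item a $(1+4\epsilon)$-approximation can be computed in time $m\cdot n^{O(1/\epsilon^2)}$ (Theorem~\ref{thm:main}), and
\item the same argument yields the guarantee of~\cite{HKLW} for their own algorithm (Corollary~\ref{cor:original}).
\end{enumerate}
Since $\frac1\epsilon\log_{1+\epsilon}\frac1\epsilon=\Theta(\frac1{\epsilon^2}\log\frac1\epsilon)$, the first result meets both bounds of~\cite{HKLW}.

Jobs with few distinct sizes can be scheduled exactly by dynamic programming, so the difficulty lies in handling many scales at once.
Hsieh et al.\ schedule the jobs in blocks, from large to small, and their analysis adds up one loss per block.
To keep this sum small, they separate the blocks by discarding layers of jobs chosen by shifting.
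They then track which machines are used along a sequence of intermediate schedules, and charge the losses to geometric classes of machines.

We show that the final error is at most the \emph{largest} of the costs of the cuts, where a cut after the $a$ largest jobs costs $2a\,p_{a+1}$ (Lemma~\ref{lem:extend}).
The number of cuts is therefore irrelevant, and we cut wherever it is cheap to do so.
A double count shows that this leaves $O(1/\epsilon^2)$ rounded sizes in each block (Lemma~\ref{lem:few}).
No shifting, gaps, discarded jobs, or charging to machines are needed.

Several ingredients are borrowed.
Rounding followed by dynamic programming is classical; see~\cite{HS}.
The block-by-block scheme is from~\cite{HKLW}, as is the idea of redistributing small jobs only among the machines that hold large jobs in one of two schedules.
The dichotomy that either all small jobs fit or all machines are nearly full is familiar from bin packing~\cite{FL}.
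Our contribution is the bound by a maximum and the rule for cutting that it allows.

\paragraph*{Organization of this Paper}
Section~\ref{sec:def} fixes notation.
Section~\ref{sec:ptas} contains the algorithm and its analysis.
Section~\ref{sec:original}, which the main result does not depend on, treats the algorithm of~\cite{HKLW}.
The standard dynamic program is written out in Appendix~\ref{app:dp}.

\section{Problem Definition and Notations}\label{sec:def}

Write $[k]:=\{1,\dots,k\}$, with $[0]=\emptyset$.
An instance $\Pi=(J,M,p,c)$ consists of jobs $J=[n]$, numbered so that their processing times, or \emph{sizes}, satisfy $p_1\ge\dots\ge p_n>0$, and machines $M=[m]$ with \emph{capacities} $c_i\ge0$.

A \emph{schedule of $[k]$}, where $0\le k\le n$, is a map $\sigma\colon[k]\to M$.
The \emph{load} of machine $i$ and the \emph{working time} of a set $R\subseteq M$ are
\[
\ell_i(\sigma):=\sum_{j\in\sigma^{-1}(i)}p_j
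\qquad\text{and}\qquad
T(\sigma,R):=\sum_{i\in R}\max\{c_i,\ell_i(\sigma)\}.
\]
The \emph{cost} of $\sigma$ is $T(\sigma):=T(\sigma,M)$.
Its \emph{error} $\err(\sigma)$ is $T(\sigma)$ minus the least cost of a schedule of the same set $[k]$.
For $a\le b$, a schedule of $[b]$ is an \emph{extension} of a schedule of $[a]$ if the two agree on $[a]$.

Let $\OPT$ be the least cost of a schedule of $[n]$, and let $P:=\sum_{j\in J}p_j$. Note that $P\le\OPT$.
In running times we assume $n\ge2$ and count each arithmetic or rounding operation as one step.

\section{An Approximation Scheme}\label{sec:ptas}

The algorithm has two standard components, both also used in~\cite{HKLW}.
The first is a dynamic program, proved correct in Appendix~\ref{app:dp}.

\begin{lemma}\label{lem:dp}
Let $0\le a<b\le n$, and suppose that the jobs $a+1,\dots,b$ have $d$ distinct sizes.
Given a schedule $\tau$ of $[a]$, a cheapest extension of $\tau$ to $[b]$ can be computed in time $m\cdot n^{O(d)}$.
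\end{lemma}

The second is rounding.
Let $\hat p_j$ be the largest integer power of $1+\epsilon$ that is at most $p_j$. This preserves the order of the jobs.
We write $\hat T$, $\widehat{\OPT}$, and $\hat P$ for the quantities of the rounded instance $\hat\Pi=(J,M,\hat p,c)$.
Since $\hat p_j\le p_j\le(1+\epsilon)\hat p_j$, every schedule $\sigma$ satisfies
\begin{equation}\label{eq:round}
\hat T(\sigma)\ \le\ T(\sigma)\ \le\ (1+\epsilon)\,\hat T(\sigma).
\end{equation}

\paragraph*{The Algorithm}
Call $a\in\{0,\dots,n-1\}$ a \emph{cut point} if
\[
a\cdot\hat p_{a+1}\ \le\ \epsilon\hat P .
\]
Let $0=a_0<\dots<a_{r-1}$ be all the cut points, and let $a_r:=n$.
The sets $\{a_{k-1}+1,\dots,a_k\}$, for $k\in[r]$, are the \emph{blocks}.
Algorithm~\ref{alg:main} schedules them in order.

\begin{algorithm}[ht]
\caption{Cut-and-Extend$(\Pi,\epsilon)$}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $\hat\Pi$ and $a_0,\dots,a_r$. Let $\sigma_0$ be the empty schedule.
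\For{$k=1,\dots,r$}
  \State $\sigma_k\gets$ a cheapest extension of $\sigma_{k-1}$ to $[a_k]$ in $\hat\Pi$. \Comment{Lemma~\ref{lem:dp}}
\EndFor
\State \Return $\sigma_r$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:main}}

\begin{theorem}\label{thm:main}
For every instance of BAF job scheduling and every $0<\epsilon\le1/2$, Algorithm~\ref{alg:main} returns a schedule of cost at most $(1+4\epsilon)\,\OPT$ in time $m\cdot n^{O(1/\epsilon^2)}$.
\end{theorem}

The running time comes from the following count.

\begin{lemma}\label{lem:few}
Each block contains at most $1+(1+\epsilon)/\epsilon^2$ distinct rounded sizes.
\end{lemma}

\begin{proof}
Let $s$ range over the integer powers of $1+\epsilon$, and let $N(s)$ be the number of jobs with $\hat p_j\ge s$. Then
\[
\sum_s s\,N(s)\ =\ \sum_{j\in J}\ \sum_{s\le\hat p_j}s\ =\ \frac{1+\epsilon}{\epsilon}\,\hat P ,
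\]
so at most $(1+\epsilon)/\epsilon^2$ values of $s$ satisfy $s\,N(s)>\epsilon\hat P$.
If job $j$ is not the first of its block, then $j-1$ is not a cut point.
Hence $\hat p_j\,N(\hat p_j)\ge j\,\hat p_j>\epsilon\hat P$, and $\hat p_j$ is one of these values.
\end{proof}

The approximation ratio comes from our main lemma, which holds in every instance, rounded or not.

\begin{lemma}\label{lem:extend}
Let $0\le a<b\le n$. Every schedule $\tau$ of $[a]$ has an extension $\sigma$ to $[b]$ with
\[
\err(\sigma)\ \le\ \max\{\,\err(\tau),\ 2a\,p_{a+1}\,\}.
\]
\end{lemma}

\begin{proof}
Let $\sigma^*$ be an optimal schedule of $[b]$, and let $\tau^*$ be its restriction to $[a]$.
Let $R$ be the set of machines that receive a job in $\tau$ or in $\tau^*$, so that $|R|\le2a$.

Build $\sigma$ from $\tau$ by adding the jobs $j=a+1,\dots,b$ one at a time.
If $\sigma^*(j)\notin R$, put $j$ on $\sigma^*(j)$.
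Otherwise put $j$ on a machine of $R$, choosing if possible one on which it \emph{fits}, meaning that the new load is at most the capacity.
Each machine outside $R$ gets the same jobs in $\sigma$ as in $\sigma^*$.
Hence the two schedules place the same total load on $R$, and
\[
\err(\sigma)\ =\ T(\sigma,R)-T(\sigma^*,R).
\]
\begin{itemize}
\item \emph{Every job added to $R$ fits.}
Then $T(\sigma,R)=T(\tau,R)$, while $T(\sigma^*,R)\ge T(\tau^*,R)$.
Both $\tau$ and $\tau^*$ leave the machines outside $R$ empty, so
\[
\err(\sigma)\ \le\ T(\tau,R)-T(\tau^*,R)\ =\ T(\tau)-T(\tau^*)\ \le\ \err(\tau).
\]

\item \emph{Some job $j$ added to $R$ fits on no machine of $R$.}
Loads only grow and $p_j\le p_{a+1}$, so $c_i<\ell_i(\sigma)+p_{a+1}$ for every $i\in R$. Therefore
\[
T(\sigma,R)\ \le\ \sum_{i\in R}\big(\ell_i(\sigma)+p_{a+1}\big)
\ =\ \sum_{i\in R}\ell_i(\sigma^*)+|R|\,p_{a+1}
\ \le\ T(\sigma^*,R)+2a\,p_{a+1},
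\]
that is, $\err(\sigma)\le2a\,p_{a+1}$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $n$ blocks, so Lemmas~\ref{lem:dp} and~\ref{lem:few} give the running time.

For the ratio, measure errors in $\hat\Pi$.
Since $\sigma_k$ is a cheapest extension of $\sigma_{k-1}$ and $a_{k-1}$ is a cut point, Lemma~\ref{lem:extend} gives
\[
\err(\sigma_k)\ \le\ \max\{\err(\sigma_{k-1}),\ 2\epsilon\hat P\}\qquad\text{for all }k\in[r].
\]
As $\err(\sigma_0)=0$, we get $\err(\sigma_r)\le2\epsilon\hat P\le2\epsilon\,\widehat{\OPT}$.
By~\eqref{eq:round}, we have $\widehat{\OPT}\le\OPT$ and
\[
T(\sigma_r)\ \le\ (1+\epsilon)\,\hat T(\sigma_r)\ \le\ (1+\epsilon)(1+2\epsilon)\,\widehat{\OPT}\ \le\ (1+4\epsilon)\,\OPT,
\]
where the last step uses $\epsilon\le1/2$.
\end{proof}

\section{Application to the Algorithm of Hsieh et al.}\label{sec:original}

The proof of the ratio applies to any order-preserving rounding that satisfies~\eqref{eq:round}, and to any division into consecutive blocks that each start right after a cut point.
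We check that this covers Algorithm~3 of~\cite{HKLW}.

That algorithm scales the instance so that $p_1=1$, sets $K:=\lceil1/\epsilon\rceil$, and forms the layers $I(h):=\{j:\epsilon^{h+1}<p_j\le\epsilon^h\}$ for $h\ge0$.
It groups the layers by $h\bmod K$ and sets aside the jobs $G$ of a group of least total size, which is at most $\epsilon P$.
The jobs in each maximal run of consecutive remaining layers form a block.
Within a block, sizes are rounded down to the form $p_{\min}(1+\epsilon)^z$, where $p_{\min}$ is the least size in the block and $z\ge0$ is an integer.
The nonempty blocks are taken from large to small, and each is scheduled optimally for the residual capacities $\max\{c_i-\ell_i,0\}$, where $\ell_i$ is the current rounded load.
Finally, all of $G$ is put on one machine.

\begin{corollary}[{\cite[Theorem~6]{HKLW}}]\label{cor:original}
For $0<\epsilon\le1/2$, this algorithm has ratio at most $1+5\epsilon$ and running time $m\cdot n^{O(\frac1\epsilon\log_{1+\epsilon}\frac1\epsilon)}$.
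\end{corollary}

\begin{proof}
A block spans at most $K-1\le1/\epsilon$ layers, so it has at most $1+\frac1\epsilon\log_{1+\epsilon}\frac1\epsilon$ rounded sizes. Lemma~\ref{lem:dp} gives the running time.

Let $\hat\Pi$ now be the rounded instance on $J\setminus G$, with its jobs renumbered in order.
The rounding preserves the order and satisfies~\eqref{eq:round}.
Each step computes a cheapest extension in $\hat\Pi$, because
\[
\max\{c_i,\ \ell_i+x\}\ =\ \ell_i+\max\big\{\max\{c_i-\ell_i,0\},\ x\big\}\qquad\text{for all }x\ge0.
\]
If a block starts with job $a+1>1$, then a removed layer $I(h)$ separates it from the earlier blocks.
Thus $\hat p_{a+1}\le\epsilon^{h+1}<\epsilon\,\hat p_j$ for every $j\le a$, and summing over these $j$ shows that $a$ is a cut point.
By the proof of Theorem~\ref{thm:main}, the schedule of $J\setminus G$ costs at most $1+4\epsilon$ times the optimum for $J\setminus G$, hence at most $(1+4\epsilon)\,\OPT$.
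Adding $G$ raises the cost by at most $\epsilon P\le\epsilon\,\OPT$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:dp}}\label{app:dp}

Let $s=(s_1,\dots,s_d)$ list the distinct sizes of the jobs $a+1,\dots,b$, and let $\nu=(\nu_1,\dots,\nu_d)$ list their multiplicities.
For an integer vector $q$ with $0\le q\le\nu$, let $W(i,q)$ be the least working time of the machines $1,\dots,i$ when, on top of their jobs in $\tau$, they together receive $q_h$ jobs of size $s_h$ for each $h\in[d]$.
Then $W(0,0)=0$, and $W(0,q)=\infty$ for $q\ne0$.
Trying every vector $x$ of job counts for machine $i\ge1$ gives
\[
W(i,q)\ =\ \min_{0\le x\le q}\Big(W(i-1,\,q-x)+\max\{c_i,\ \ell_i(\tau)+x\cdot s\}\Big).
\]
A cheapest extension costs $W(m,\nu)$ and is recovered by tracing back the minimizers.
There are at most $(n+1)^d$ choices for each of $q$ and $x$, so the time is $O\big(md\,(n+1)^{2d}\big)=m\cdot n^{O(d)}$. \qed

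\end{document}
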